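\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Coreset Bounds for Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weighted data points are needed to preserve the log-likelihood of every mixture of $k$ Gaussians in $\R^d$ whose covariance eigenvalues lie in an interval of ratio $\kappa$. Lucic, Faulkner, Krause, and Feldman (JMLR 2018) showed that $O(\kappa^2k^6d^4\eps^{-2})$ points suffice. We prove that the optimal size is
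\[
 \widetilde\Theta\!\left(\frac{\kappa kd}{\eps^2}\cdot
 \min\left\{1+\sqrt{\frac{k}{\kappa d}},\ d,\ \frac1{\eps^2}\right\}\right)
\]
for full covariance matrices and $\widetilde\Theta(\kappa kd\eps^{-2})$ for diagonal ones. The upper bounds hold for all parameters. They are attained by one round of sampling from a constant-factor $k$-means solution. The lower bounds hold for $\kappa\ge2$, $\eps$ below an absolute constant, $d\gtrsim\log(\kappa/\eps)$, and $k\ge2+\log_2\kappa$. When $\kappa$ is polynomial in $d$, a constant number of components suffices for them.

Thus, for $k\le\kappa d$, full covariances need essentially no more points than diagonal ones, although the model has $\Theta(kd^2)$ parameters. The linear dependence on $\kappa$ is necessary even when $\kappa$ is exponential in $\min\{k,d\}$.

Both bounds come from one quantity: at relative margin $1/R$, a Gaussian component can encode $\Theta(d\min\{d,R^2\})$ independent signs, however ill-conditioned it is allowed to be. We realize these signs in the paired-query framework that Hu, Huang, Li, and Xu developed for $k$-means, and we use spectral sparsification to show that there are no more.
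\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

This paper is about the optimal coreset size for mixtures of Gaussians.\footnote{Constants hidden by $O$, $\Omega$, and $\lesssim$ are absolute. Tildes hide factors polynomial in $\log(2\kappa kd/\eps)$.}

\paragraph{Gaussian mixtures.}
A mixture $\theta=(\alpha_i,\mu_i,\Sigma_i)_{i\in[k]}$ has positive mixing weights $\alpha_i$ summing to one, means $\mu_i\in\R^d$, and positive definite covariances $\Sigma_i$. Put
\[
 Q_i(x)=\tfrac12(x-\mu_i)^{\top}\Sigma_i^{-1}(x-\mu_i),\qquad
 Z_\theta=\sum_i\frac{\alpha_i}{\sqrt{\det(2\pi\Sigma_i)}},\qquad
 \omega_i=\frac{\alpha_i}{Z_\theta\sqrt{\det(2\pi\Sigma_i)}}.
\]
The negative log-likelihood of a point $x$ equals $\phi_\theta(x)-\ln Z_\theta$, where
\[
 \phi_\theta(x):=-\ln\sum_{i=1}^k\omega_ie^{-Q_i(x)}\ge0.
\]
Only $\phi_\theta$ depends on the data. For a finite set $X\subseteq\R^d$ with weights $u_p>0$, write $\cost(X,\theta)=\sum_{p\in X}u_p\phi_\theta(p)$. As in~\cite{FFK11,LFKF18}, we fix an interval for the eigenvalues. A \emph{query} is a mixture with
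\[
 \lambda_0I\preceq\Sigma_i\preceq\kappa\lambda_0I\qquad(i\in[k]).
\]
It is \emph{diagonal} if every $\Sigma_i$ is diagonal. The number $\lambda_0>0$ only sets the unit of length. The $k$-means objective is the limiting case in which $\kappa=1$ and $\lambda_0\to0$.

\paragraph{Coresets.}
Each iteration of the EM algorithm reads the whole dataset. Feldman, Faulkner, and Krause~\cite{FFK11} proposed fitting the model to a small weighted subset.

\begin{definition}[Coreset]
For $0<\eps<1$, an $\eps$-coreset of $X$ is a subset $S\subseteq X$ with nonnegative weights such that
\[
 |\cost(S,\theta)-\cost(X,\theta)|\le\eps\,\cost(X,\theta)
 \qquad\text{for every query }\theta.
\]
\end{definition}

\noindent
Our coresets also preserve the total weight exactly. If $\lambda_0\ge1/(2\pi)$, then $Z_\theta\le1$, so they preserve the negative log-likelihood itself within a factor $1\pm\eps$.

\paragraph{Coreset sizes.}
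For $k$-means, the optimal size in unrestricted dimension is now known to be $\widetilde\Theta(\min\{k^{3/2}\eps^{-2},k\eps^{-4}\})$. The upper bounds are due to Cohen-Addad et al.~\cite{CLSS22,CLSSS22}. The lower bounds are due to Huang, Li, and Wu~\cite{HLW24} and to Hu, Huang, Li, and Xu~\cite{HHLX26}.

Much less is known for mixtures. The conference paper~\cite{FFK11} states a size of $O(dk^3\eps^{-2})$, without treating the eigenvalue range as a separate parameter. Its journal successor~\cite{LFKF18} proves the bound $O(\kappa^2k^6d^4\eps^{-2})$; there the eigenvalues lie in $[\lambda,1/\lambda]$, so $\kappa=\lambda^{-2}$. The proof combines total sensitivity $O(\kappa k)$ with pseudo-dimension $O(k^4d^4)$, and the sampling theorem of~\cite{BFL16} turns these estimates into $\widetilde O(\kappa k^5d^4\eps^{-2})$. Even if the pseudo-dimension were replaced by the number of parameters, this route would give only $\widetilde O(\kappa k^2d^2\eps^{-2})$. The lower bound inherited from $k$-means does not grow with $d$ once $d$ is large.
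\begin{quote}
\textbf{Problem 1.} \emph{How does the optimal coreset size for Gaussian mixtures depend on $k$, $d$, and $\eps$? Must a coreset pay for the $d^2$ entries of each covariance matrix?}
\end{quote}

The restriction on eigenvalues is the main limitation of these results. Feldman, Kfir, and Wu~\cite{FKW19} removed it for data on a bounded integer grid. Their size is polylogarithmic in the grid width for fixed $k$ and $d$, but it is not polynomial in $k$ and $d$. One might hope to have both properties.
\begin{quote}
\textbf{Problem 2.} \emph{What is the right dependence on $\kappa$? Are there coresets of size polynomial in $k$, $d$, $1/\eps$, and $\log\kappa$?}
\end{quote}

\subsection{Our Contributions}

We answer both problems with bounds that match up to polylogarithmic factors; see Table~\ref{tab:bounds}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
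\toprule
Covariances & Previous upper bound & This work (upper and lower)\\
\midrule
Full & $\kappa k^5d^4\eps^{-2}$~\cite{LFKF18,BFL16} &
 $\kappa kd\eps^{-2}\min\{1+\sqrt{k/(\kappa d)},\,d,\,\eps^{-2}\}$\\
Diagonal & as for full covariances & $\kappa kd\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{Coreset sizes, ignoring polylogarithmic factors. The lower bounds assume~\eqref{eq:range}.}
\label{tab:bounds}
\end{table}

Let $h(\kappa,d)$ be the least integer $h\ge0$ with $\binom{\lfloor d/2\rfloor}{h}\ge\kappa/2$. The lower bounds assume
\begin{equation}\label{eq:range}
 \kappa\ge2,\qquad 0<\eps\le\eps_0,\qquad d\ge C\log(\kappa/\eps),\qquad k\ge h(\kappa,d)+2,
\end{equation}
where $C$ and $\eps_0\le1/2$ are suitable absolute constants. The condition on $d$ and the inequality $\binom{2h}{h}\ge2^h$ give $h(\kappa,d)\le\log_2\kappa$. Moreover, $h(\kappa,d)\le1$ if $\kappa\le d-1$, and $h(\kappa,d)=O(1)$ if $\kappa$ is polynomial in $d$. Since $h(2,d)=0$ and the optimal size is monotone in $\kappa$, every $k\ge2$ is covered when $\kappa\ge2$ is a constant.

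\begin{theorem}[Optimal coreset size for Gaussian mixtures]\label{thm:full}
Under~\eqref{eq:range}, the optimal worst-case size of an $\eps$-coreset is
\[
 \widetilde\Theta\!\left(\kappa kd\eps^{-2}\min\left\{1+\sqrt{k/(\kappa d)},\ d,\ \eps^{-2}\right\}\right).
\]
The upper bound holds for all $k,d,\kappa\ge1$ and $0<\eps<1$.
\end{theorem}

\begin{theorem}[Optimal coreset size for diagonal mixtures]\label{thm:diag}
Under~\eqref{eq:range}, the optimal worst-case size of an $\eps$-coreset for diagonal queries is $\widetilde\Theta(\kappa kd\eps^{-2})$. The upper bound holds for all $k,d,\kappa\ge1$ and $0<\eps<1$.
\end{theorem}

\noindent
For $k\le\kappa d$, both sizes are $\widetilde\Theta(\kappa kd\eps^{-2})$, so the off-diagonal entries cost at most logarithmic factors. For larger $k$ the two models separate. Full covariances then need $\widetilde\Theta(k^{3/2}\sqrt{\kappa d}\,\eps^{-2})$ points, until this quantity reaches $\kappa kd\eps^{-2}\min\{d,\eps^{-2}\}$. Taking $\kappa$ exponential in $\min\{k,d\}$ gives a negative answer to the second question of Problem~2, already for diagonal queries and constant $\eps$.

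Given a constant-factor $k$-means solution, a coreset of the stated size $s$ is found with probability at least $0.9$ using $O(|X|kd+s\log|X|)$ arithmetic operations. The lower bounds use unweighted data. They also apply to relative approximation of the negative log-likelihood, and to the number of bits in any data structure that approximates all costs (Lemma~\ref{lem:rigid}).

We do not determine the optimal size outside~\eqref{eq:range}. Some restriction is needed: for $k=1$ the cost is a quadratic polynomial in $x$, so Carath\'eodory's theorem gives exact coresets of size $O(d^2)$ for every $\kappa$.

\subsection{Technical Overview}

After rescaling $\R^d$, we assume throughout that
\begin{equation}\label{eq:normal}
 Q_i(x)=(x-\mu_i)^\top A_i(x-\mu_i),\qquad I\preceq A_i\preceq\kappa I.
\end{equation}
We call such a function a \emph{component}. A query consists of $k$ components and an arbitrary positive probability vector $\omega$.

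\paragraph{Revisiting the $k$-means lower bound.}
The instances of~\cite{HLW24,HHLX26} contain many copies of one configuration of unit-radius clusters. A query serves most copies cheaply, and serves one active copy from distance $R$. In the active copy, each center raises or lowers the cost of each of $n$ clusters by a relative amount $1/R$. Hu et al.~\cite{HHLX26} replace each point by $q$ points that carry four-wise independent signs. Subtracting the errors of two opposite queries then yields relative error about $1/(R\sqrt q)$ under any reweighting.

They also explain why their Euclidean and doubling bounds differ. A Euclidean center encodes about $R^2$ signs, whereas a center in doubling dimension $D$ encodes about $D$ signs at every scale. Our starting point is to ask for this number for a Gaussian component. It is $d\min\{d,R^2\}$.

\paragraph{Encoding signs in a covariance matrix.}
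The diagonal of $A_i$ holds $d$ signs at constant margin. For margin $1/R$, divide the matrix into blocks of side about $R^2$. A typical sign matrix of that side has norm $O(R)$, so it can be added after scaling by a small multiple of $1/R$. A coreset, however, may force us to use an atypical pattern. By the Sauer--Shelah lemma, half of the entries can be prescribed arbitrarily while the others are chosen to keep the norm small. This gives $n\asymp dR^2$ signs.

\paragraph{Two ways to isolate a copy.}
Active points cost about $\kappa R^2$ and inactive points cost about one, so we can afford $\kappa R^2$ copies. Giving each inactive cluster its own component requires $\kappa R^2\cdot dR^2\lesssim k$. This produces the factor $R^2\asymp\sqrt{k/(\kappa d)}$, but it is impossible when $k<\kappa d$. In that case we take $R=1$ and put the copies at indicator vectors of $h$-element sets. Then $h$ components, each thin in one coordinate, serve all copies except a chosen one. This is why $\kappa$ appears linearly even when $k$ is only logarithmic in $\kappa$.

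\paragraph{Bounding the number of signs.}
For the upper bound we show that positive semidefinite forms on $\R^d$ shatter only $O(d/\gamma^2)$ points at relative margin $\gamma$. A larger set would have a spectral sparsifier~\cite{BSS12} that omits most of its points. A form that is small on the omitted points, and large on those with increased weight, would contradict the sparsifier's guarantee. The estimate does not involve $\kappa$. It gives multiplicative covers of the mixture costs with logarithmic size $\widetilde O(kd\min\{d,\gamma^{-2}\})$. The mixing weights need separate treatment, because they can be arbitrarily small and still matter.

\paragraph{Two covers for distant clusters.}
We average the two-point summaries of~\cite{HHLX26}. As in~\cite{CLSSS22,HLW24,BCPSS24}, we group clusters by their distance $R$ from the query and apply chaining to each group. The multiplicative cover charges $d\min\{d,R^2\}$ per component. On the other hand, only $n\lesssim k/(\kappa R^2)$ clusters are at distance $R$ from a query of near-optimal cost. Near those clusters, a component is described by a bounded form in dimension $d+n$, so a second cover charges $d+n$. The smaller charge is $O(d+\sqrt{kd/\kappa})$, which matches the lower bound.

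\subsection{Other Related Work}

\paragraph{Coresets for mixtures.}
Lucic, Bachem, and Krause~\cite{LBK16} treat soft clustering in which all components use one Bregman divergence. Huang, Sudhir, and Vishnoi~\cite{HSV21} treat Gaussian mixtures for time series. Hu, Huang, and Xu~\cite{HHX26} study clustering coresets when the data are drawn from a mixture. In our problem the data are arbitrary and the mixture is the query.

\paragraph{Related techniques.}
Isolating part of a dataset with a few slabs goes back to lower bounds for projective clustering~\cite{Har04}. Passing from many sign patterns to all patterns on a large subset is the method of Elton~\cite{Elt83}. Foster and Rakhlin~\cite{FR19} use fat-shattering dimension and $\ell_\infty$ covers to control combinations of $k$ functions, as we do here.

\section{Lower bounds}\label{sec:lower}

This section proves the lower bounds of Theorems~\ref{thm:full} and~\ref{thm:diag}, under~\eqref{eq:range}. We first remove the soft minimum. A \emph{hard query} is a pointwise minimum $f$ of at most $k$ components. Call a finite set $X$ \emph{rigid} if there is a finite family of hard queries, each positive on $X$, with the following property. Whenever $y\in\R^X$ has $|y_p|\ge1$ on at least a quarter of $X$, some $f$ in the family satisfies
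\begin{equation}\label{eq:rigid}
 \Bigl|\sum_{p\in X}y_pf(p)\Bigr|>3\eps\sum_{p\in X}f(p).
\end{equation}

\begin{lemma}[Rigid sets are incompressible]\label{lem:rigid}
Let $X$ be rigid and let $t$ be sufficiently large. Every $\eps$-coreset of the unweighted set $tX$ has more than $3|X|/4$ points. Any data structure that approximates all costs within $1\pm\eps$ uses $\Omega(|X|)$ bits on some subset of $tX$. Both statements also hold for the negative log-likelihood. If the hard queries are diagonal, only diagonal queries are needed.
\end{lemma}
\begin{proof}
Given $f$, repeat components until there are $k$, multiply their means by $t$, and take $\omega$ uniform. The resulting query has $0\le\phi_\theta(tp)-t^2f(p)\le\ln k$, and $Z_\theta$ does not depend on $t$. For large $t$, both $\phi_\theta(tp)$ and $\phi_\theta(tp)-\ln Z_\theta$ therefore lie in $(1\pm\eps/4)t^2f(p)$, for all $f$ and $p$. If $w$ is the weight vector of a coreset, extended by zero, then $y=w-\one$ violates~\eqref{eq:rigid} for every $f$. Hence $w$ vanishes on less than a quarter of $X$.

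If two subsets have the same data structure, their costs differ by at most $2\eps$ times the cost of $tX$. The difference of their indicator vectors then violates~\eqref{eq:rigid} for every $f$. By the Gilbert--Varshamov bound, there are $2^{\Omega(|X|)}$ subsets whose pairwise symmetric differences have at least $|X|/4$ points. They must have distinct data structures.
\end{proof}

\subsection{Construction of one copy}

The construction uses two lemmas, proved in Section~\ref{sec:signproofs}. Fix a sufficiently small absolute constant $0<c_0\le1/3$. For $R\ge1$, call unit vectors $a_1,\ldots,a_n$ an \emph{$R$-frame} if for every $\sigma\in\{-1,1\}^n$ there is a symmetric matrix $E(\sigma)$ with
\[
 \|E(\sigma)\|_{\mathrm{op}}\le\tfrac13,\qquad a_j^\top E(\sigma)a_j=c_0\sigma_j/R\quad(j\in[n]).
\]
The standard basis is a $1$-frame, with diagonal matrices $E(\sigma)$.

\begin{lemma}[Large frames]\label{lem:frame}
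For integers $1\le\rho\le d'/2$, there is a $\sqrt\rho$-frame in $\R^{d'}$ of size $n$, where $d'\rho/8\le n\le d'\rho$.
\end{lemma}

The second lemma is a threshold version of the sign family in~\cite[Lemma~2.1]{HHLX26}.

\begin{lemma}[Threshold tests]\label{lem:threshold}
Let $q,L\ge1$ be integers with $2^L>q+\binom q3$. There are distinct $b_1,\ldots,b_q\in\{0,1\}^L$ with the following property. For every finite list of vectors $y^{(r)}\in\R^q$, there are $T\subseteq[L]$ and $\tau\in\{\frac12,\frac32,\ldots,L+\frac12\}$ such that
\[
 \sum_r\Bigl|\sum_{s:\,\langle b_s,\one_T\rangle<\tau}y^{(r)}_s\Bigr|
 \ge\frac1{4(L+1)}\sum_r\|y^{(r)}\|_2.
\]
\end{lemma}

Fix an $R$-frame $a_1,\ldots,a_n\in\R^{d'}$, the words $b_s$, and $m\le2^L$ distinct labels $v_1,\ldots,v_m\in\{-1,1\}^L$. One copy is the set
\[
 P=\{p_{j,i,s}=(Ra_j,v_i,b_s,0):j\in[n],\ i\in[m],\ s\in[q]\}
 \subseteq\R^{d'}\times\R^L\times\R^L\times\R.
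\]
It has $nmq$ points.

\subsection{A family of test queries}

Put $\kappa'=3\kappa/4$ and $\Gamma=L+1$. Let $T,\tau$ be as in Lemma~\ref{lem:threshold}, let $\sigma\in\{-1,1\}^{n\times m}$, and write $E_i=E((\sigma_{ji})_{j\in[n]})$. Label $i$ receives two components:
\begin{align*}
 Q_{i,0}(a,v,b,\xi)&=\kappa'\Bigl(\|a\|^2+\|v-R\Gamma v_i\|^2+\|b\|^2
   +\bigl(\xi-\sqrt{1+R^2|T|+2R\tau}\bigr)^2\Bigr),\\
 Q_{i,1}(a,v,b,\xi)&=\kappa'\Bigl(a^\top(I+E_i)a+\|v-R\Gamma v_i\|^2+\|b+R\one_T\|^2+(\xi-1)^2\Bigr).
\end{align*}
Their eigenvalues lie in $[\kappa/2,\kappa]\subseteq[1,\kappa]$. They are diagonal when $E_i$ is. The minimum $f_{T,\tau,\sigma}$ of these $2m$ components is called a \emph{test}.

\begin{proposition}[Paired tests]\label{prop:test}
Every test satisfies $0<f(p)\le9\kappa R^2L^3$ on $P$. If $y\in\R^P$ has $|y_p|\ge1$ at $N$ points, then there are tests $f^+,f^-$ with
\[
 \sum_{p\in P}y_p\bigl(f^+(p)-f^-(p)\bigr)\gtrsim\frac{\kappa RN}{L\sqrt q}.
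\]
\end{proposition}
\begin{proof}
Let $p=p_{j,i,s}$. For every label $i'$, expanding the squares gives
\begin{equation}\label{eq:difference}
 Q_{i',1}(p)-Q_{i',0}(p)=\kappa'R\bigl(c_0\sigma_{ji'}+2(\langle b_s,\one_T\rangle-\tau)\bigr).
\end{equation}
Its absolute value is at most $2\kappa'R\Gamma$. For $i'\ne i$ we also have
\[
 Q_{i',0}(p)-Q_{i,0}(p)=2\kappa'R\Gamma\bigl(L-\langle v_i,v_{i'}\rangle\bigr)\ge4\kappa'R\Gamma.
\]
So the minimum is attained at label $i$. It is positive because of the last coordinate, and it is at most $Q_{i,0}(p)\le11\kappa'R^2L^3\le9\kappa R^2L^3$.

Since $\tau$ is a half-integer and $c_0<1$, the right side of~\eqref{eq:difference} is negative exactly when $\langle b_s,\one_T\rangle<\tau$. Therefore
\[
 f_{T,\tau,\sigma}(p)-f_{T,\tau,-\sigma}(p)
 =2\kappa'c_0R\,\sigma_{ji}\,\one[\langle b_s,\one_T\rangle<\tau].
\]
Apply Lemma~\ref{lem:threshold} to the vectors $y^{(j,i)}=(y_{p_{j,i,s}})_{s\in[q]}$. Let $\sigma_{ji}$ be the sign of the resulting inner sum for $(j,i)$. The two tests $f^\pm=f_{T,\tau,\pm\sigma}$ then have gap $\Omega(\kappa R/L)\sum_{j,i}\|y^{(j,i)}\|_2$. A vector in $\R^q$ with $N'$ entries of magnitude at least one has norm at least $\sqrt{N'}\ge N'/\sqrt q$. Summing over $(j,i)$ completes the proof.
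\end{proof}

\subsection{Coreset error and parameter choice}

Embed $P$ in $\R^d$ by appending zero coordinates. Extend each test component with mean zero and diagonal entry $\kappa'$ in those coordinates. When $P$ is translated, its tests are translated with it.

A \emph{$(B,k_1)$-block} is a union of $B$ disjoint translates of $P$ with the following property. For each choice of an \emph{active} translate there are at most $k_1$ auxiliary components such that, after they are added to any test of that translate:
\begin{enumerate}
\item[B1.] Every active point keeps its test cost.
\item[B2.] Every other point has a positive cost that does not depend on the test. These costs sum to $O(\kappa R^2L^3|P|)$.
\end{enumerate}

\begin{proposition}[From blocks to rigid sets]\label{prop:block}
There is an absolute constant $0<c_1\le1$ with the following property. Suppose that a $(B,k_1)$-block exists, that $k_1+2m\le k$, and that
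\begin{equation}\label{eq:error}
 \eps RL^4\sqrt q\le c_1.
\end{equation}
Then there is a rigid set of size $\lfloor k/(k_1+2m)\rfloor Bnmq$.
\end{proposition}
\begin{proof}
Let $X$ consist of $g=\lfloor k/(k_1+2m)\rfloor$ translates of the block. There are finitely many test and auxiliary components, and each is at least the squared distance to its mean. We may therefore place the blocks so far apart that components belonging to one block never attain the minimum on another.

Let $y$ have $|y_p|\ge1$ on at least a quarter of $X$. In each block, activate a translate of $P$ containing the most such points. The active translates contain at least $g|P|/4$ of them. Choose a pair of tests in each block by Proposition~\ref{prop:test}, and add the auxiliary components. This gives two hard queries $f^+,f^-$. By B1 and B2,
\[
 \sum_{p\in X}y_p\bigl(f^+(p)-f^-(p)\bigr)\gtrsim\frac{\kappa Rg|P|}{L\sqrt q},
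 \qquad \sum_{p\in X}f^\pm(p)\lesssim g\kappa R^2L^3|P|.
\]
So one of them has $|\sum_py_pf(p)|\gtrsim(RL^4\sqrt q)^{-1}\sum_pf(p)$. For small $c_1$ this implies~\eqref{eq:rigid}.
\end{proof}

\paragraph{Diagonal covariances.}
Use the standard basis as the frame, and set
\[
 R=m=1,\qquad n=d'=\lfloor d/4\rfloor,\qquad
 L=\lceil6\log_2(1/\eps)\rceil+2,\qquad q=\lfloor c_1^2\eps^{-2}L^{-8}\rfloor.
\]
For small $\eps_0$ we have $q\ge1$. Condition~\eqref{eq:error} holds, and $q+\binom q3\le2\eps^{-6}<2^L$. By~\eqref{eq:range}, $P$ uses at most $d/2$ coordinates, so $\lfloor d/2\rfloor$ coordinates are free.

Let $h=h(\kappa,d)$ and $B=\lceil\kappa/(2h+2)\rceil$. Since $B\le\lceil\kappa/2\rceil\le\binom{\lfloor d/2\rfloor}{h}$, we can choose $B$ distinct $h$-element sets $Y$ of free coordinates. Take the translates $P+H\one_Y$, where $H^2=9L^3$. Suppose that $Y^*$ is active. For each $c\in Y^*$, use the auxiliary component
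\[
 Q_c(x)=\|x\|^2+(\kappa-1)x_c^2.
\]
On the active translate $Q_c\ge\kappa H^2=9\kappa L^3$, which gives B1.

Let $x=p+H\one_Y$ with $Y\ne Y^*$. There is a coordinate $c\in Y^*\setminus Y$, and for it
\[
 0<Q_c(x)=\|p\|^2+hH^2\le(h+1)H^2.
\]
Every test component is at least $\kappa'H^2|Y\triangle Y^*|\ge\frac32\kappa H^2$ at $x$. This is larger, because $h\le\log_2\kappa$. So the inactive costs are positive and do not depend on the test. Their sum is at most $(B-1)(h+1)H^2|P|\le\kappa H^2|P|/2$, which gives B2.

We have a $(B,h)$-block, and $h+2\le k$. Proposition~\ref{prop:block} gives a rigid set of size
\begin{equation}\label{eq:lower1}
 \Bigl\lfloor\frac{k}{h+2}\Bigr\rfloor Bnq\gtrsim\frac{\kappa kd\,\eps^{-2}}{(h+2)^2\log^8(1/\eps)}.
\end{equation}
All components are diagonal. With Lemma~\ref{lem:rigid}, this proves the lower bound in Theorem~\ref{thm:diag}.

\paragraph{Full covariances.}
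Set
\[
 \Phi=\min\{\sqrt{k/(\kappa d)},\,d,\,\eps^{-2}\},\qquad
 L=\lceil10\log_2(\kappa d/\eps)\rceil,\qquad \rho=\lfloor c_1^2\Phi L^{-8}\rfloor.
\]
The minimum in Theorem~\ref{thm:full} is at most $1+\Phi$. If $\rho=0$, then $\Phi$ is polylogarithmic and~\eqref{eq:lower1} suffices. Otherwise take $R=\sqrt\rho$, $d'=\lfloor d/2\rfloor$, and the frame of Lemma~\ref{lem:frame}, so that $n\asymp d\rho$. Put
\[
 B=\lceil\kappa\rho\rceil,\qquad m=Bn,\qquad q=\lfloor c_1^2\eps^{-2}\rho^{-1}L^{-8}\rfloor.
\]
The bound $\Phi\le d$ gives $\rho\le d'/2$ and $m\le2\kappa d^3\le2^L$. The bound $\Phi\le\eps^{-2}$ gives $q\ge1$. The bound $\Phi\le\sqrt{k/(\kappa d)}$ gives $3m\le6\kappa d\rho^2\le k$. Condition~\eqref{eq:error} and the hypothesis of Lemma~\ref{lem:threshold} hold as before. Finally, $d'+2L+1\le d$ by~\eqref{eq:range}.

Place $B$ translates of $P$ so far apart that their components do not interact. In each inactive translate use $n$ auxiliary components, with matrix $I$ and with means at the translated points $(Ra_j,0,0,0)$. Every inactive point then has cost in $[L,2L]$. These costs sum to at most $2LB|P|\le4\kappa R^2L|P|$, so we have a $(B,m)$-block. The resulting rigid set has size
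\[
 \Bigl\lfloor\frac{k}{3m}\Bigr\rfloor Bnmq\gtrsim k\cdot\kappa\rho\cdot d\rho\cdot\frac{\eps^{-2}}{\rho L^8}
 \gtrsim\frac{\kappa kd\,\eps^{-2}\,\Phi}{L^{16}}.
\]
Since $\Phi\ge1$ in this case, the lower bound in Theorem~\ref{thm:full} follows.

\subsection{Proofs of the two sign lemmas}\label{sec:signproofs}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
A uniformly random $\rho\times\rho$ sign matrix has expected operator norm $O(\sqrt\rho)$~\cite[Section~4.4]{Ver18}. Hence, for an absolute constant $C_1$, more than half of all such matrices have norm at most $C_1\sqrt\rho$. By Lemma~\ref{lem:sauer}, there is a set $J\subseteq[\rho]^2$ with $|J|\ge\rho^2/2$ such that every sign pattern on $J$ extends to one of these matrices, say $Y$. For $(\alpha,\beta)\in J$ define
\[
 a_{\alpha\beta}=\frac{(e_\alpha,e_\beta)}{\sqrt2}\in\R^{2\rho},\qquad
 E=\frac{c_0}{\sqrt\rho}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
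\]
Then $a_{\alpha\beta}^\top Ea_{\alpha\beta}=c_0Y_{\alpha\beta}/\sqrt\rho$, and $\|E\|_{\mathrm{op}}\le c_0C_1\le1/3$ by the choice of $c_0$. Take $\lfloor d'/(2\rho)\rfloor\ge d'/(4\rho)$ orthogonal copies of this frame, with block-diagonal matrices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Following~\cite{HHLX26}, choose each word to differ from all earlier words and from all sums modulo two of three earlier words. The hypothesis on $L$ makes this possible. No two or four distinct words then sum to zero.

For a uniformly random $T\subseteq[L]$, put $\chi_s=(-1)^{\langle b_s,\one_T\rangle}$. A product of two or four distinct $\chi_s$ has mean zero. Thus $W=\sum_sy_s\chi_s$ has $\E W^2=\|y\|_2^2$ and $\E W^4\le3\|y\|_2^4$. H\"older's inequality $\E W^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}$ gives $\E|W|\ge\|y\|_2/\sqrt3$. So a single $T$ satisfies
\[
 \sum_r\Bigl|\sum_sy_s^{(r)}\chi_s\Bigr|\ge\frac1{\sqrt3}\sum_r\|y^{(r)}\|_2.
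\]
On $\{0,\ldots,L\}$, the function $(-1)^\ell$ is a linear combination of the $L+1$ functions $\one[\ell<\tau]$, with coefficients of magnitude at most two. By the triangle inequality, some $\tau$ retains a $1/(2L+2)$ fraction of the displayed bound.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Put $D=d$ for diagonal queries, and
\[
 D=\min\{d+\sqrt{kd/\kappa},\ d^2,\ d\eps^{-2}\}
\]
for general queries. The next lemma gives the upper bounds in Theorems~\ref{thm:full} and~\ref{thm:diag}.

\begin{lemma}[Coreset upper bound]\label{lem:upper}
Let $k,d,\kappa\ge1$ and $0<\eps<1$. For every finite positively weighted $X\subseteq\R^d$, Algorithm~1 returns $O(\kappa kD\eps^{-2}\log^8(2\kappa kd/\eps))$ weighted points of $X$, with the same total weight as $X$. With probability at least $0.9$ they form an $\eps$-coreset.
\end{lemma}

\subsection{Coreset construction}

We start from the Gibbs variational formula
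\begin{equation}\label{eq:gibbs}
 \phi_\theta(x)=\min_t\Bigl\{\sum_it_iQ_i(x)+\KL(t\,\|\,\omega)\Bigr\},
\end{equation}
where $t$ ranges over probability vectors. For fixed $t$, the expression in braces is the squared Euclidean norm of an affine map of $x$ whose linear part has norm at most $\sqrt\kappa$. Together with~\eqref{eq:normal}, this gives
\begin{equation}\label{eq:lipschitz}
 \phi_\theta(x)\ge\min_i\|x-\mu_i\|^2,\qquad
 \bigl|\sqrt{\phi_\theta(x)}-\sqrt{\phi_\theta(x')}\bigr|\le\sqrt\kappa\,\|x-x'\|.
\end{equation}
A relaxed triangle inequality of this kind also underlies the sensitivity bound of~\cite{LFKF18}.

Fix a constant-factor $k$-means solution for $X$, with at most $k$ anchors $a_j$ and nonempty clusters $P_j$. Write
\[
 M_j=\sum_{p\in P_j}u_p,\qquad V_j=\sum_{p\in P_j}u_p\|p-a_j\|^2,\qquad
 V=\sum_jV_j,\qquad W_j=V_j+V/k.
\]
By~\eqref{eq:lipschitz}, $V\lesssim\cost(X,\theta)$ for every query. If $V=0$, then $|X|\le k$ and we return $X$. Assume from now on that $V>0$.

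\begin{lemma}[Two-point summaries~{\cite[Lemma~4.2]{HHLX26}}]\label{lem:twopoint}
For each $j$ there is a random nonnegative vector $\widehat u$ on $P_j$, taking finitely many values and having at most two nonzero entries, such that $\E\widehat u_p=u_p$ and, always,
\[
 \sum_p\widehat u_p=M_j,\qquad\sum_p\widehat u_p\|p-a_j\|^2=V_j.
\]
\end{lemma}
\begin{proof}
We split the weights into pieces whose mean squared distance to $a_j$ is $V_j/M_j$. A point at exactly this squared distance forms a piece by itself. While weight remains, there is a remaining point below this value and one above it. Remove the largest piece with the required mean that is supported on these two points; this exhausts one of them. After at most $|P_j|$ steps, choose a piece with probability proportional to its mass, and rescale it to mass $M_j$.
\end{proof}

\medskip\noindent
\begin{minipage}{\linewidth}
\hrule\smallskip
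\textbf{Algorithm 1. Coreset for Gaussian mixtures}
\begin{enumerate}
\item Set $s=\lceil K\kappa kD\eps^{-2}\log^8(2\kappa kd/\eps)\rceil$ for a large constant $K$, and set $s_j=\lceil sW_j/V\rceil$.
\item In each cluster $P_j$, draw $s_j$ independent summaries and divide their weights by $s_j$.
\item Return the union $S$ of all summaries, adding the weights of repeated points.
\end{enumerate}
\hrule
\end{minipage}
\medskip

Since $s\ge k$, we have $s_j\le2sW_j/V$. Since $\sum_jW_j\le2V$, there are at most $4s$ summaries, and $|S|\le8s$. The total weight is preserved exactly. It remains to bound the error. Section~\ref{sec:covers} constructs the covers, and Section~\ref{sec:analysis} applies them.

\subsection{Covering the mixture costs}\label{sec:covers}

Fix an integer $\Lambda\ge\max\{k,100\}$, and let $\clip(r)$ be the point of $[\Lambda^{-8},\Lambda^8]$ nearest to $r$.

\begin{lemma}[Covering semidefinite forms]\label{lem:forms}
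Let $\mathcal F$ be a set of positive semidefinite quadratic forms on $\R^n$ whose linear span has dimension at most $m$. Fix at most $16\Lambda$ vectors $v_x\in\R^n$, and let $\Lambda^{-2}\le\gamma\le1$. Then $\mathcal F$ can be partitioned into
\[
 \exp\bigl(O(\min\{m,n\gamma^{-2}\}\log^2\Lambda)\bigr)
\]
classes such that any $F,F'$ in one class satisfy $\clip(F'(v_x))\le e^\gamma\clip(F(v_x))$ for all $x$.
\end{lemma}
\begin{proof}
For the first bound, compare each $F(v_x)$ with the integer powers of $e^\gamma$ in the clipping interval. These are $\Lambda^{O(1)}$ affine conditions on $F$. In dimension $m$ they have $\Lambda^{O(m)}$ sign patterns.

For the second bound, we show that the functions $x\mapsto\ln\clip(F(v_x))$ can $\eta$-shatter only $O(n/\eta^2)$ indices when $0<\eta\le1$. Theorem~\ref{thm:abch}, with covering radius $\gamma/2$, then finishes the proof.

Suppose that $N$ indices are $\eta$-shattered, and discard the others. Rescale each $v_x$ so that its threshold for $F(v_x)$ becomes one. Both sides of each threshold are attained inside the clipping interval, so the shattering inequalities also hold without clipping. Thus we may prescribe $F(v_x)\ge e^\eta$ or $F(v_x)\le e^{-\eta}$ independently for each $x$.

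Apply Theorem~\ref{thm:bss} with $\delta=\eta/16$ to the vectors $(v_x,1)\in\R^{n+1}$, obtaining weights $w_x$. Put $c_x=w_x-(1+\delta)^2$. Testing the two matrix inequalities on $F$ and on the last coordinate gives
\[
 \sum_xc_xF(v_x)\le0\quad(F\in\mathcal F),\qquad\sum_xc_x\ge-4\delta N.
\]
Hence $\sum_xc_x(F(v_x)-1)\le\eta N/4$. Choose $F$ to be large where $c_x>0$ and small elsewhere. Every term of this sum is then nonnegative, and each term with $w_x=0$ is at least $1-e^{-\eta}\ge\eta/2$. So at most half of the weights vanish, and $N\le2\lceil(n+1)/\delta^2\rceil$.
\end{proof}

For the rest of this subsection, fix at most $8\Lambda$ points $p_x\in\R^d$ with arbitrary scales $\ell_x>0$. Call a query \emph{admissible} if $\phi_\theta(p_x)\le\Lambda\ell_x$ for every $x$. At large scales the cost behaves like a minimum of components. At very small scales it behaves like a weighted sum. To treat both cases together, define
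\[
 \rho_{ix}=\begin{cases}1,&\ell_x\ge\Lambda^{-4},\\ \omega_i,&\ell_x<\Lambda^{-4},\end{cases}
 \qquad r_{ix}=\rho_{ix}Q_i(p_x).
\]
When $x$ is fixed, we write $\ell,\rho_i,r_i,Q_i,\phi$ for the values at $x$. Primes refer to a second query $\theta'$.

\begin{lemma}[Discretizing the mixing weights]\label{lem:weights}
The admissible queries can be partitioned into $\Lambda^{O(k)}$ classes with the following property. For $\theta,\theta'$ in one class and for every $x$, there is $t\in[0,1]^k$ such that $t_i=0$ whenever $r_i>\Lambda^7\ell$, and
\begin{equation}\label{eq:weights}
 \sum_it_i\rho_i\le1,\qquad
 \sum_it_ir_i\le\phi+\Lambda^{-2}\ell,\qquad
 \phi'-\phi\le\sum_it_i(r_i'-r_i)+3\Lambda^{-2}\ell.
\end{equation}
\end{lemma}
\begin{proof}
Put $b_i=-\ln\omega_i$. For all $i$ and $x$, record the integer parts of
\[
 \Lambda^2\min\{b_i/\ell_x,\Lambda^6\}\qquad\text{and}\qquad\Lambda^3\min\{\omega_i/\ell_x,\Lambda^6\}.
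\]
For fixed $i$, these are $O(\Lambda)$ monotone step functions of $\omega_i$, each with $\Lambda^{O(1)}$ steps. So there are $\Lambda^{O(k)}$ possible records, and they define the classes. Fix $\theta,\theta'$ with equal records, and fix $x$.

\emph{Large scale: $\ell\ge\Lambda^{-4}$.}
Let $I=\{i:b_i+Q_i<\Lambda^6\ell\}$. The posterior probabilities $e^{\phi-b_i-Q_i}$ sum to one. Since $\phi\le\Lambda\ell$, those outside $I$ sum to at most $ke^{-\Lambda^2/2}\le\Lambda^{-6}/2$. Hence
\[
 \phi_I:=-\ln\sum_{i\in I}\omega_ie^{-Q_i}\le\phi+\Lambda^{-6}\le\phi+\Lambda^{-2}\ell.
\]
Set $t_i=\omega_ie^{\phi_I-Q_i}$ on $I$ and $t_i=0$ elsewhere. This is a probability vector with $\sum_it_iQ_i+\KL(t\|\omega)=\phi_I$, which gives the first two inequalities. The records imply $|b_i-b_i'|\le\Lambda^{-2}\ell$ on $I$. Using $t$ in~\eqref{eq:gibbs} for $\theta'$ gives $\phi'\le\phi_I+\sum_it_i(Q_i'-Q_i)+\Lambda^{-2}\ell$, and the third inequality follows.

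\emph{Small scale: $\ell<\Lambda^{-4}$.}
Put $h_i=\omega_i(1-e^{-Q_i})$. Then $\sum_ih_i=1-e^{-\phi}$. Since $\phi^2\le\Lambda^{-2}\ell$, this sum lies in $[\phi-\Lambda^{-2}\ell,\phi]$, and likewise for $\theta'$. The first inequality of~\eqref{eq:weights} holds for every $t\in[0,1]^k$. Because $k\le\Lambda$, the other two follow once each $t_i$ satisfies
\begin{equation}\label{eq:small}
 t_ir_i\le h_i+\Lambda^{-3}\ell,\qquad h_i'-h_i\le t_i(r_i'-r_i)+2\Lambda^{-3}\ell.
\end{equation}
There are three cases. In the last two, the records give $|\omega_i-\omega_i'|\le\Lambda^{-3}\ell$.
\begin{itemize}
\item If $\omega_i\ge\Lambda^6\ell$, take $t_i=1$. From $h_i\le\Lambda\ell$ we get $Q_i\le2\Lambda^{-5}$ and $r_i\le2h_i\le2\Lambda\ell$. Thus $r_i-h_i\le r_iQ_i/2\le\Lambda^{-3}\ell$. Also $h_i'\le r_i'$.
\item If $\omega_i<\Lambda^6\ell$ and $Q_i>\Lambda$, take $t_i=0$. Here $h_i'\le\omega_i'$ and $\omega_i-h_i\le\Lambda^6e^{-\Lambda}\ell\le\Lambda^{-3}\ell$.
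\item If $\omega_i<\Lambda^6\ell$ and $Q_i\le\Lambda$, then $r_i\le\Lambda^7\ell$. Take $t_i=e^{-Q_i}$. The tangent to the concave function $1-e^{-z}$ at $z=Q_i$ is $t_iz+c$ with $0\le c\le1$. Hence $h_i=t_ir_i+c\omega_i$ and $h_i'\le t_ir_i'+c\omega_i'$.
\end{itemize}
Each case gives~\eqref{eq:small}.
\end{proof}

\begin{lemma}[A multiplicative cover]\label{lem:global}
Let $\Lambda^{-2}\le\gamma\le1$. The admissible queries can be partitioned into $\exp(O(kd\min\{d,\gamma^{-2}\}\log^2\Lambda))$ classes such that, within a class and at every $x$,
\[
 |\phi-\phi'|\lesssim\gamma(\phi+\phi')+\Lambda^{-2}\ell.
\]
For diagonal queries, $\exp(O(kd\log^2\Lambda))$ classes suffice.
\end{lemma}
\begin{proof}
A component is a positive semidefinite form in $(p,1)\in\R^{d+1}$. These forms span a space of dimension $O(d^2)$, or at most $2d+1$ in the diagonal case. Apply Lemma~\ref{lem:forms} to their nonnegative multiples, with vectors $v_x=(p_x,1)/\sqrt{\ell_x}$. Refine the partition of Lemma~\ref{lem:weights} by the classes of the $2k$ forms $Q_i$ and $\omega_iQ_i$.

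Within a class, $\clip(r_i'/\ell)\le e^\gamma\clip(r_i/\ell)$. If $t_i>0$, the right side is less than $\Lambda^8$, so $r_i'\le e^\gamma(r_i+\Lambda^{-8}\ell)$. Now~\eqref{eq:weights} gives $\phi'-\phi\lesssim\gamma\phi+\Lambda^{-2}\ell$. Exchanging the queries gives the other direction.
\end{proof}

\begin{lemma}[A cover near a few anchors]\label{lem:local}
Suppose that each $p_x$ has an anchor $a_{j(x)}\in\{a_1,\ldots,a_n\}$ with $\kappa\|p_x-a_{j(x)}\|^2\le\ell_x$. Let $\Lambda^{-2}\le\gamma\le1$. The admissible queries can be partitioned into $\exp(O(k(d+n)\gamma^{-2}\log^2\Lambda))$ classes such that, within a class and at every $x$,
\[
 |\phi-\phi'|\lesssim\gamma\bigl(\sqrt{(\phi+\phi')\ell}+\ell\bigr).
\]
\end{lemma}
\begin{proof}
Let $G_i=(A_i/\kappa)^{1/2}$, which has norm at most one. Choose unit vectors $v_x$ and $\nu_{ij}$ with
\[
 p_x-a_{j(x)}=\|p_x-a_{j(x)}\|\,v_x,\qquad A_i^{1/2}(a_j-\mu_i)=\sqrt{Q_i(a_j)}\,\nu_{ij}.
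\]
For fixed $i$, $x$, and $j=j(x)$, we have
\begin{equation}\label{eq:expand}
 r_i=\|H\nu_{ij}+zG_iv_x\|^2=H^2+2Hz\psi+z^2\zeta,
\end{equation}
where
\[
 H=\sqrt{\rho_iQ_i(a_j)},\quad z=\sqrt{\rho_i\kappa}\,\|p_x-a_j\|\le\sqrt{\rho_i\ell},\quad
 \psi=\langle\nu_{ij},G_iv_x\rangle,\quad\zeta=\|G_iv_x\|^2.
\]
We refine the partition of Lemma~\ref{lem:weights} by two kinds of records.

First, consider the positive semidefinite form $F_i(v,y)=\|G_iv+\sum_jy_j\nu_{ij}\|^2$ on $\R^{d+n}$. Its values at $(v_x,0)$ and $(v_x,e_{j(x)})$ are $\zeta$ and $\zeta+2\psi+1$, and both are at most four. Record the class of each $F_i$ in Lemma~\ref{lem:forms} for these vectors. This determines every $\psi$ and $\zeta$ up to $O(\gamma)$, using the claimed number of classes.

Second, record the integer parts of $\Lambda^7\sqrt{\omega_i}$ and of $\Lambda^7\min\{H/\sqrt\ell,\Lambda^4\}$, for all $i$ and $x$. For fixed $(i,j)$, each record of $H$ is a monotone step function of one of the two numbers $Q_i(a_j)$ and $\omega_iQ_i(a_j)$. So these records have $\Lambda^{O(kn)}$ outcomes.

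Take two queries in one class, and let $t_i>0$. Then $H\le\sqrt{r_i}+z<\Lambda^4\sqrt\ell$. Therefore $|H-H'|$ and $|z-z'|$ are at most $\Lambda^{-7}\sqrt\ell$. By~\eqref{eq:expand},
\[
 r_i'-r_i\lesssim\gamma(Hz+z^2)+\Lambda^{-3}\ell
 \lesssim\gamma\bigl(\sqrt{r_i\rho_i\ell}+\rho_i\ell\bigr)+\Lambda^{-3}\ell.
\]
Cauchy--Schwarz and~\eqref{eq:weights} give $\sum_it_i\sqrt{r_i\rho_i\ell}\le\sqrt{(\phi+\ell)\ell}$. Since $k\Lambda^{-3}\le\Lambda^{-2}\le\gamma$, we obtain $\phi'-\phi\lesssim\gamma(\sqrt{\phi\ell}+\ell)$. The other direction is symmetric.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}: Error analysis}\label{sec:analysis}

An \emph{entry} $x$ is one occurrence of a point in one summary. It has a location $p_x$, a cluster $j(x)$, and a weight $w_x>0$ after Step~2. There are at most $8s$ entries. Define
\[
 \beta=\frac{\kappa V}{s}\le V,\qquad\ell_x=\frac{\beta}{w_x},\qquad
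 R_j=R_j(\theta)=\sqrt{\frac{M_j\phi_\theta(a_j)}{\kappa W_j}}.
\]
The numbers $R_j$ do not depend on the sample. An entry of cluster $j$ has $w_x\le M_j/s_j$ and $w_x\|p_x-a_j\|^2\le V_j/s_j$. Since $s_j\ge sW_j/V$, it follows that
\begin{equation}\label{eq:entry}
 \kappa\|p_x-a_j\|^2\le\ell_x,\qquad w_x\phi_\theta(a_j)=\beta_xR_j^2,
\end{equation}
where $\beta_x=w_x\kappa W_j/M_j\le\beta$ does not depend on $\theta$. By~\eqref{eq:lipschitz},
\begin{equation}\label{eq:entry2}
 \phi_\theta(p_x)\le(R_j+1)^2\ell_x,\qquad|\phi_\theta(p_x)-\phi_\theta(a_j)|\le(2R_j+1)\ell_x.
\end{equation}

\paragraph{Very distant clusters.}
Let $S_j$ be the part of $S$ in $P_j$. It has the same mass and anchor cost as $P_j$. By~\eqref{eq:lipschitz} and Minkowski's inequality,
\begin{equation}\label{eq:minkowski}
 \bigl|\sqrt{\cost(Y,\theta)}-R_j\sqrt{\kappa W_j}\bigr|\le\sqrt{\kappa W_j}
 \qquad\text{for }Y\in\{P_j,S_j\}.
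\end{equation}
If $R_j\ge2$, this gives
\begin{equation}\label{eq:far}
 \cost(P_j,\theta)\ge\tfrac14R_j^2\kappa W_j,\qquad
 |\cost(S_j,\theta)-\cost(P_j,\theta)|\le\frac{16}{R_j}\cost(P_j,\theta).
\end{equation}
Let $R_{\max}$ be the least power of two that is at least $1000/\eps$. Clusters with $R_j\ge R_{\max}$ contribute error at most $0.016\,\eps\,\cost(X,\theta)$, for every sample.

\paragraph{Levels.}
Cluster $j$ has level $1$ if $R_j<2$. It has level $R\in\{2,4,\ldots,R_{\max}/2\}$ if $R\le R_j<2R$. For an entry $x$ in a cluster $j$ of level $R$, put
\[
 g_x^{\theta,R}=\begin{cases}w_x\phi_\theta(p_x),&R=1,\\
 w_x\bigl(\phi_\theta(p_x)-\phi_\theta(a_j)\bigr),&R\ge2.\end{cases}
\]
Put $g_x^{\theta,R}=0$ for all other entries. We do not subtract the anchor term at level $1$, because there it can exceed the typical cost of a point by a factor $\kappa$.

Fix the sample, and write $U(\theta)=\cost(X,\theta)+\cost(S,\theta)$.

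\begin{lemma}[Entropy of one level]\label{lem:level}
Let $R$ be a level, let $\lambda\ge1$, and put $\Delta=\sqrt{\beta\lambda V}$. Every vector in $\mathcal G=\{g^{\theta,R}:U(\theta)\le\lambda V\}$ has Euclidean norm $O(\Delta)$. For $1/s\le\gamma\le1$, the set $\mathcal G$ can be covered by $\exp(O(\lambda kD\gamma^{-2}\log^2s))$ sets of Euclidean diameter $O(\gamma\Delta)$.
\end{lemma}
\begin{proof}
First fix the set $J$ of clusters at level $R$; there are at most $2^k$ choices. We apply Section~\ref{sec:covers} to the entries in these clusters, with $\Lambda=s$. By~\eqref{eq:entry2} and $(R_{\max}+1)^2\le s$, all queries with this set $J$ are admissible.

Suppose that $R=1$. Then $0\le g_x\le9\beta$ and $\sum_xg_x\le\lambda V$, so $\|g\|_2\le3\Delta$. Within a class of Lemma~\ref{lem:global}, $|g_x-g_x'|\lesssim\gamma(g_x+g_x')+s^{-2}\beta$. There are at most $8s$ entries and $\beta\le\Delta$, so $\|g-g'\|_2\lesssim\gamma\Delta$. The number of classes is as claimed because $d\le D$.

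Suppose that $R\ge2$. By~\eqref{eq:far}, $\sum_{j\in J}W_j\le4\lambda V/(\kappa R^2)$. Using $W_j\ge V/k$ and $s_j\le2sW_j/V$, we get
\begin{equation}\label{eq:count}
 |J|\le\frac{4\lambda k}{\kappa R^2},\qquad
 \#\{x:j(x)\in J\}\le\frac{16\lambda s}{\kappa R^2}=\Bigl(\frac{4\Delta}{R\beta}\Bigr)^2.
\end{equation}
By~\eqref{eq:entry2}, $|g_x|\le5R\beta$, and hence $\|g\|_2\le20\Delta$. It also suffices to determine every $g_x$ up to $O(\gamma R\beta)$.

Record each $R_j^2$, $j\in J$, up to an additive $1/s$. This has $s^{O(k)}$ outcomes, and by~\eqref{eq:entry} it determines the anchor terms up to $\gamma\beta$. It remains to determine $\phi_\theta(p_x)\le9R^2\ell_x$ up to $O(\gamma R\ell_x)$. Lemma~\ref{lem:global} with accuracy $\gamma/R\ge s^{-2}$ does this, and so does Lemma~\ref{lem:local} with accuracy $\gamma$. For diagonal queries the first choice proves the claim. In general, the better choice has logarithmic size at most a constant times
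\[
 k\gamma^{-2}\log^2s\cdot\min\Bigl\{d^2,\ dR^2,\ d+\frac{\lambda k}{\kappa R^2}\Bigr\}.
\]
Now $dR^2\lesssim d\eps^{-2}$ and $\min\{dR^2,\lambda k/(\kappa R^2)\}\le\sqrt{\lambda kd/\kappa}$. So the minimum is $O(\lambda D)$.
\end{proof}

\paragraph{Chaining.}
Give each summary an independent uniform sign, and let $\sigma_x$ be the sign of the summary containing $x$. Adding the coordinates within each summary is a linear map of norm at most $\sqrt2$. Lemmas~\ref{lem:level} and~\ref{lem:chaining}, with $\lfloor\log_2s\rfloor$ scales, therefore give
\[
 \E_\sigma\sup_{U(\theta)\le\lambda V}\Bigl|\sum_x\sigma_xg_x^{\theta,R}\Bigr|
 \lesssim\Delta\sqrt{\lambda kD}\,\log^2s=\lambda V\sqrt{\kappa kD/s}\,\log^2s.
\]
Since $U(\theta)\gtrsim V$, every query with $U(\theta)\le s^2V$ satisfies $U(\theta)\le\lambda V\lesssim U(\theta)$ for a power of two $\lambda\in[1,2s^2]$. There are $O(\log s)$ such values and $O(\log s)$ levels. For the remaining queries, we use
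\[
 \sum_{R,x}|g_x^{\theta,R}|\lesssim sR_{\max}\beta\lesssim sV\le U(\theta)/s.
\]
Altogether, for every fixed sample and for sufficiently large $K$,
\begin{equation}\label{eq:rademacher}
 \E_\sigma\sup_\theta\frac{\bigl|\sum_{R,x}\sigma_xg_x^{\theta,R}\bigr|}{U(\theta)}
 \le O\bigl(\sqrt{\kappa kD/s}\,\log^4s\bigr)\le\frac{\eps}{200}.
\end{equation}

\paragraph{Uniform coreset guarantee.}
Let
\[
 \err=\sup_\theta\frac{|\cost(S,\theta)-\cost(X,\theta)|}{\cost(X,\theta)}.
\]
By~\eqref{eq:minkowski}, $\err=O(\kappa)$ for every sample, so its expectation is finite. For a summary $b$, let $Y_b(\theta)=\sum_R\sum_{x\in b}g_x^{\theta,R}$. These random functions of $\theta$ are independent. Each summary has a fixed mass, so its anchor term is not random. By unbiasedness, $\sum_b(Y_b(\theta)-\E Y_b(\theta))$ is exactly the signed error on the clusters with $R_j<R_{\max}$.

Apply symmetrization (Lemma~\ref{lem:chaining}) to $Y_b(\theta)/\cost(X,\theta)$. Then use~\eqref{eq:rademacher} and $U(\theta)\le(2+\err)\cost(X,\theta)$. Including the very distant clusters, we obtain
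\[
 \E\err\le0.016\,\eps+\frac{\eps}{100}\,(2+\E\err).
\]
Hence $\E\err\le0.04\,\eps$. By Markov's inequality, $\err\le\eps$ with probability at least $0.9$. This proves Lemma~\ref{lem:upper}, and with Section~\ref{sec:lower} it completes Theorems~\ref{thm:full} and~\ref{thm:diag}. \qed

\appendix
\section{Auxiliary results}

We collect the standard results used above.

\begin{theorem}[Spectral sparsification~\cite{BSS12}]\label{thm:bss}
For $v_1,\ldots,v_N\in\R^n$ and $0<\delta<1$, there are weights $w_x\ge0$, at most $\lceil n/\delta^2\rceil$ of them nonzero, such that
\[
 (1-\delta)^2\sum_xv_xv_x^\top\preceq\sum_xw_xv_xv_x^\top\preceq(1+\delta)^2\sum_xv_xv_x^\top.
\]
\end{theorem}

A class of real functions \emph{$\eta$-shatters} a set $J$ if there are thresholds $(c_x)_{x\in J}$ such that, for each $\sigma\in\{-1,1\}^J$, some function $f$ in the class has $\sigma_x(f(x)-c_x)\ge\eta$ for all $x\in J$.

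\begin{theorem}[Covering and fat shattering~\cite{ABCH97}]\label{thm:abch}
Consider a class of functions on $N$ points with values in an interval of length $B$, and let $0<\gamma\le B$. Suppose that it $(\gamma/4)$-shatters no set of more than $m$ points. Then it can be covered by $\exp(O((m+1)\log^2(2NB/\gamma)))$ balls of radius $\gamma$ in $\ell_\infty$.
\end{theorem}

\begin{lemma}[Sauer--Shelah; see~{\cite[Section~8.3]{Ver18}}]\label{lem:sauer}
If $\mathcal H\subseteq\{-1,1\}^N$ has more than $2^{N-1}$ elements, then there is a set of at least $N/2$ coordinates on which $\mathcal H$ realizes every sign pattern.
\end{lemma}
\begin{proof}
Otherwise the Sauer--Shelah bound gives $|\mathcal H|\le\sum_{i<N/2}\binom Ni\le2^{N-1}$.
\end{proof}

\begin{lemma}[Symmetrization and chaining; see~{\cite[Chapters~6 and~8]{Ver18}}]\label{lem:chaining}
Let $\sigma_1,\ldots,\sigma_N$ be independent uniform signs.
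\begin{enumerate}
\item If $Y_1,\ldots,Y_N$ are independent random functions of $\theta$, each with finitely many outcomes and independent of the signs, then
\[
 \E\sup_\theta\Bigl|\sum_b\bigl(Y_b(\theta)-\E Y_b(\theta)\bigr)\Bigr|\le2\E\sup_\theta\Bigl|\sum_b\sigma_bY_b(\theta)\Bigr|.
\]
\item Let $\mathcal G\subseteq\R^N$ consist of vectors of norm at most $\Delta$, and let $H\ge1$. Suppose that, for each $i\in[J]$, it can be covered by $\exp(4^iH)$ sets of diameter at most $2^{-i}\Delta$. Then
\[
 \E\sup_{g\in\mathcal G}|\langle\sigma,g\rangle|\lesssim\Delta\bigl(J\sqrt H+2^{-J}\sqrt N\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from Jensen's inequality after introducing independent copies of the $Y_b$. For the second, choose a representative in $\mathcal G$ from each covering set, and telescope from zero through the $J$ scales. At scale $i$ there are at most $\exp(2\cdot4^iH)$ increments, each of norm $O(2^{-i}\Delta)$. The subgaussian maximal inequality bounds their contribution by $O(\Delta\sqrt H)$. By Cauchy--Schwarz, the remainder contributes at most $2^{-J}\Delta\sqrt N$.
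\end{proof}

\end{document}
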